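# How fast the randomized GLRAM algorithm can drift away from the optimal solution

Claude

*Autonomous unpublished manuscript*

**Summary**

The randomized generalized low rank approximations of matrices (RGLRAM) algorithm of Li and Wu solves each subproblem of an alternating iteration by a randomized singular value decomposition. We study the error of its last iterate when every call uses a new Gaussian sketch, with oversampling $p\ge0$ and $q\ge1$ power steps. First, for every reduced dimension $l\ge2$ and every $\varepsilon>0$, we construct data whose optimal normalized error is below $\varepsilon$, while the normalized error of RGLRAM converges almost surely, from every initial guess, to a value above $1-\varepsilon$. Second, for $l\ge2$ and $p\ge1$, we show that $T$ iterations started at a global minimizer can multiply the expected squared error by a factor of order $T^{1/((p+1)(q+1))}$. Third, we prove a matching upper bound for all data, without any spectral gap assumption. The constants depend only on $l$ and $p$. For $p=0$ our bounds do not meet: with $q=1$, the worst-case growth lies between $T^{4/9}$ and $T^{1/2}$.

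**KEYWORDS**

generalized low rank approximations of matrices, higher-order orthogonal iteration, lower bound, randomized singular value decomposition, reconstruction error

## 1 | INTRODUCTION

A collection of images can be compressed by projecting all of them onto one column space and one row space of small dimension $l$. The generalized low rank approximations of matrices (GLRAM) method of Ye [1] finds the two spaces by updating them in turn, each time with a singular value decomposition (SVD). It is the higher-order orthogonal iteration (HOOI) [2] for a three-way array with one uncompressed mode.

With exact SVDs, the reconstruction error never increases. A recent convergence analysis is given in [3]. Luo et al. [4] bounded the error of HOOI at every iteration, assuming a good initial guess and a signal well separated from the noise. Fahrbach and Ghadiri [5] showed that the worst-case squared error ratio of HOOI, started from the higher-order SVD, equals the order of the tensor. This ratio does not grow with the number of iterations.

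To reduce the cost, Li and Wu [6] replaced each SVD by the randomized SVD (RSVD) [7, 8], and called the result RGLRAM. They bounded its excess error by the angles between the computed and the optimal subspaces, and gave a sufficient condition for the error to be nonincreasing [6, Theorems 4 and 5]. From this analysis and their experiments, they concluded that the two algorithms have comparable errors. Both theorems, however, involve quantities that depend on the run. It is natural to ask what guarantee holds in terms of the data and the initial guess alone.

A single call of the RSVD is well understood, and sharp worst-case bounds are available [9, 10]. Inexact steps are also known to be harmless in some iterations that contract toward the solution. Examples are singular value projection under a restricted isometry property [11] and the noisy power method with a spectral gap and small noise [12]. GLRAM has no such contraction in general. Adding up the one-call estimates gives a bound linear in the number $T$ of iterations; see (5). We know of no earlier sublinear bound for arbitrary data, and of no earlier example showing that any growth is necessary.

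We establish three results. First, there are data on which RGLRAM almost surely ends by discarding nearly all the energy, although GLRAM retains nearly all of it (Theorem 1). Second, we give a polynomial lower bound on how fast the error can grow from an optimal start (Theorem 2). Both constructions need $l\ge2$. Third, we prove an upper bound for arbitrary data (Theorem 3). For fixed $l\ge2$ and oversampling $p\ge1$, and for $q\ge1$ power steps, the worst-case ratio of the expected error to the optimal error is therefore
$$\Theta\big(T^{1/((p+1)(q+1))}\big).$$
For $p=0$ a small gap between the exponents remains.

The mechanism is that a rare sketch misses an important direction. That direction is then almost absent from the next subproblem, so even an accurate solver has no reason to restore it. Rare transitions between stable states are a classical subject [13]. Here the work lies in making the transition irreversible, and in bounding its rate uniformly over all data.

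Section 2 recalls the algorithm and analyzes one call of the RSVD. Section 3 presents the data set and proves the three theorems. Section 4 discusses their scope. Table 1 collects the notation.

**TABLE 1** Notation

| Notation | Description |
|---|---|
| $A_1,\dots,A_N\in\mathbb R^{r\times c}$ | Data matrices |
| $l\le\min\{r,c\}$ | Reduced dimension |
| $p\ge0$, $q\ge1$ | Oversampling parameter and number of power steps |
| $\beta$, $a$, $\gamma$ | $\beta=2q+1$, $a=(p+1)/2$, $\gamma=\beta a$ |
| $\alpha$ | $\alpha=\gamma+a=(p+1)(q+1)$ |
| $P^\perp$ | $I-P$, for an orthogonal projector $P$ |
| $\sigma_i(X)$ | The $i$th largest singular value of $X$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | 2-norm and Frobenius norm |
| $C$, $c_0$ | Positive constants depending only on $l$ and $p$, which may change from line to line |

## 2 | THE RANDOMIZED GLRAM ALGORITHM (RGLRAM)

For $L\in\mathbb R^{r\times l}$ and $R\in\mathbb R^{c\times l}$ with orthonormal columns, the reconstruction error is
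$$\mathcal E(L,R)=\sum_{i=1}^N\|A_i-LL^\top A_iRR^\top\|_F^2=\sum_{i=1}^N\|A_i\|_F^2-\sum_{i=1}^N\|L^\top A_iR\|_F^2 .$$
Its minimum is denoted by $\mathcal E_*$. The normalized mean square error (NMSE) is $\mathcal E(L,R)/\sum_i\|A_i\|_F^2$.

We regard the left space $\mathbb R^r$ and the right space $\mathbb R^c$ as distinct, even if $r=c$. Put $\mathcal A[X]=[A_1X,\dots,A_NX]$ if the columns of $X$ lie in the right space, and $\mathcal A[X]=[A_1^\top X,\dots,A_N^\top X]$ if they lie in the left space. Algorithms 2 and 3 of [6], with Gaussian sketches and a fixed number of iterations, then read as follows.

**Algorithm 1.** The RGLRAM algorithm [6]

**Input:** The data, an orthonormal initial guess $U_0=R_0\in\mathbb R^{c\times l}$, and $p,q,T$.

For $j=1,\dots,2T$:

1. Form $G_j=\mathcal A[U_{j-1}]$ and draw an independent standard Gaussian $\Omega_j\in\mathbb R^{Nl\times(l+p)}$.
2. Compute an orthonormal basis $Q_j$ of the range of $(G_jG_j^\top)^qG_j\Omega_j$. Complete it to $l$ columns if it has fewer.
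3. Let $U_j$ be $Q_j$ times a matrix of $l$ dominant left singular vectors of $Q_j^\top G_j$.

**Output:** $L_T=U_{2T-1}$ and $R_T=U_{2T}$.

Arithmetic is exact. Ties and completions may be resolved by any measurable rule that does not use future sketches. GLRAM is the same iteration with $Q_j=I$.

Write $\mathcal E_t=\mathcal E(L_t,R_t)$, $P_j=U_jU_j^\top$ and $\Pi_j=Q_jQ_j^\top$. For $X$ and $X'$ with columns in opposite spaces, let
$$\nu(X,X')=\|X^\top\mathcal A[X']\|_F .$$
This function is symmetric, is a seminorm in each argument, and satisfies $\nu(XM,X')\le\|M\|\,\nu(X,X')$. The one-sided error and the residual of the $j$th call are
$$\delta_j=\nu(P_j^\perp,I)^2,\qquad \mu_j=\nu(P_j^\perp,P_{j-1})^2=\|P_j^\perp G_j\|_F^2 .$$
The Pythagorean theorem gives
$$\mathcal E_t=\delta_{2t-1}+\mu_{2t},\qquad \delta_j=\mu_j+\nu(P_j^\perp,P_{j-1}^\perp)^2\le\mu_j+\delta_{j-1}. \tag{1}$$
We call $R_0$ *optimal* if it is the right factor of a global minimizer. In that case $\delta_0\le\mathcal E_*$. Projecting $\mathcal A[X]$ onto an optimal subspace also shows that
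$$\sum_{i>l}\sigma_i(\mathcal A[X])^2\le\mathcal E_*\qquad\text{whenever }\|X\|\le1. \tag{2}$$

The following lemma controls a call of the RSVD by one random variable. Its proof uses the graph subspace of Halko, Martinsson and Tropp [7]. Part (i) is an estimate of a familiar kind. Part (ii) says that nearly annihilating a large vector is much rarer than having a large residual.

**Lemma 1.** *Let $\sum_{i>l}\sigma_i(G)^2\le1$, and let $P$ be the rank-$l$ projector produced by one call of the RSVD on $G$. There are a constant $C_0\ge1$, depending only on $l$ and $p$, and a function $\zeta\ge1$ of $G$ and the sketch, such that*
$$\Pr(\zeta\ge u)\le(C_0/u)^\gamma\qquad(u>0) \tag{3}$$
*and the following statements hold almost surely.*

(i) $\|P^\perp G\|_F^2\le\zeta$.

(ii) *If $1\le\theta\le\zeta$, $\|v\|\le1$ and $\|Gv\|^2\ge2\theta$, then $10\,\zeta^\beta(1+\|PGv\|^2)\ge\theta^{\beta+1}$.*

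*Proof.* If $\operatorname{rank}G\le l$, then $PG=G$ almost surely and we take $\zeta=1$. Otherwise, use left singular vectors as coordinates on the range of $G$. Then $G=\Lambda^{1/2}V^\top$, where $V^\top V=I$ and $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ has nonincreasing positive entries. Split $\Lambda$ into $\Lambda_1,\Lambda_2$, and $V^\top\Omega$ into $\Gamma_1,\Gamma_2$, after the $l$th row. Put
$$Z=\|\Lambda_2^{\beta/2}\Gamma_2\|_F^2\,\|\Gamma_1^\dagger\|_F^2,\qquad\zeta=1+lZ^{1/\beta}.$$

Each diagonal entry of $(\Gamma_1\Gamma_1^\top)^{-1}$ is the reciprocal of a $\chi^2_{p+1}$ variable, so $\Pr(\|\Gamma_1^\dagger\|_F^2\ge u)\le Cu^{-a}$. The first factor of $Z$ is independent of the second. It is a nonnegative combination of $\chi^2_{l+p}$ variables with total weight $\operatorname{tr}\Lambda_2^\beta\le1$, so its $a$th moment is at most $C$. Hence $\Pr(Z\ge u)\le Cu^{-a}$. For $u\ge2$, the inequality $\zeta\ge u$ implies $Z\ge(u/(2l))^\beta$, and (3) follows.

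The sampled space, whose projector we denote by $\Pi$, contains the range of $\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]$, where $F=\Lambda_2^{\beta/2}\Gamma_2\Gamma_1^\dagger\Lambda_1^{-\beta/2}$. The projector $S$ onto this range has the leading $l\times l$ block
$$(I+F^\top F)^{-1}\succeq(I+Z\Lambda_1^{-\beta})^{-1}. \tag{4}$$
Since $P$ is the best rank-$l$ projector within the sampled space,
$$\|P^\perp G\|_F^2\le\|S^\perp G\|_F^2\le1+\sum_{i\le l}\frac{\lambda_iZ}{\lambda_i^\beta+Z}\le\zeta .$$

For (ii), let $x=Gv$, and let $\hat x$ be $x$ with all but its first $l$ coordinates set to zero. We have $\|x-\hat x\|\le1$ and $\|(\Pi-P)G\|=\sigma_{l+1}(\Pi G)\le1$. Thus $\|S\hat x\|\le\|\Pi\hat x\|\le\|Px\|+2$. The coordinates with $\lambda_i>\theta$ are among the first $l$, and they contribute at least $\theta$ to $\|x\|^2$. By (4) and $Z\le\zeta^\beta$,
$$5(1+\|Px\|^2)\ge\|S\hat x\|^2\ge\frac{\theta}{1+(\zeta/\theta)^\beta}\ge\frac{\theta^{\beta+1}}{2\zeta^\beta}.\qquad∎$$

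Since $\gamma\ge3/2$, we have $\mathbb E\zeta\le3C_0$. After scaling, (1) and (2) give the linear bounds
$$\mathbb E\max_{j\le n}\delta_j\le\delta_0+Cn\,\mathcal E_*,\qquad\mathbb E\,\mathcal E_T\le\delta_0+CT\,\mathcal E_* . \tag{5}$$

## 3 | THE GROWTH OF THE RECONSTRUCTION ERROR

In this section, we estimate the worst-case ratio
$$\varrho(T)=\sup\frac{\mathbb E\,\mathcal E_T}{\mathcal E_*}.$$
Here $l,p,q$ are given, and the supremum is over all data of all sizes with $\mathcal E_*>0$, and over all optimal $R_0$. For GLRAM, the corresponding ratio equals 1.

### 3.1 | The proposed data set

Let $l\ge2$ and $d=l+p$, and let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$. For integers $K\ge2l$ and $W\ge0$, the data set $\mathcal D(K,W)$ consists of

- $K$ copies of $e_0e_0^\top$;
- one copy of $e_ie_k^\top$ for each pair $1\le i,k\le d$;
- $W$ further copies of $e_ie_i^\top$ for each $1\le i\le l-1$.

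All $N=K+d^2+(l-1)W$ matrices have rank one and unit Frobenius norm.

With $u_i=\|L^\top e_i\|^2$ and $v_i=\|R^\top e_i\|^2$, we have $\sum_iu_i=\sum_iv_i=l$, and so
$$N-\mathcal E(L,R)=Ku_0v_0+(l-u_0)(l-v_0)+W\sum_{i=1}^{l-1}u_iv_i . \tag{6}$$
The sum of the first two terms is affine in each of $u_0,v_0\in[0,1]$. Since $K\ge2l$, it is largest at $u_0=v_0=1$. Therefore $L=R=[e_0,\dots,e_{l-1}]$ is a global minimizer, and
$$\mathcal E_*=d^2-(l-1)^2 \tag{7}$$
is independent of $K$ and $W$.

During the iteration, put $y_{j,i}=\|P_je_i\|^2$ and $y_j=y_{j,0}$. Then $G_jG_j^\top=\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_d)$, where, with $\lambda=l-y_{j-1}\ge1$,
$$\lambda_0=Ky_{j-1},\qquad\lambda_i=\lambda+Wy_{j-1,i}\quad(1\le i<l),\qquad\lambda_i=\lambda\quad(l\le i\le d). \tag{8}$$
The next lemma describes the evolution of the overlap $y_j$.

**Lemma 2.** *For $\mathcal D(K,W)$ and any $R_0$, there are unit vectors $g_j\in\mathbb R^{d+1}$, determined by $\Omega_1,\dots,\Omega_j$, independent of $\Omega_1,\dots,\Omega_{j-1}$ and uniformly distributed up to sign, such that almost surely*
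$$y_j\le\|\Pi_je_0\|^2=\frac{s_j}{1+s_j},\qquad s_j=\sum_{i=1}^d\Big(\frac{\lambda_0}{\lambda_i}\Big)^\beta\frac{g_{j,i}^2}{g_{j,0}^2}. \tag{9}$$
*Define*
$$\xi_j=\sum_{i=1}^d\frac{g_{j,i}^2}{g_{j,0}^2},\qquad\eta_j=K^{\beta/(\beta-1)}y_j,\qquad\mathcal C_j=\{\xi_{j+k}\le2^k\text{ for all }k\ge1\}.$$
*Then $\Pr(\mathcal C_j)$ is a positive number $\pi_d$ that depends only on $d$. If $\eta_j\le1/2$ and $\mathcal C_j$ occurs, then $\eta_{j+k}\le2^{-k-1}$ for all $k\ge0$.*

*Proof.* Write $G_j=\Lambda^{1/2}V^\top$, where $V$ has $d+1$ orthonormal columns and depends only on earlier sketches. The matrix $\Gamma=V^\top\Omega_j$ is a $(d+1)\times d$ standard Gaussian matrix, independent of those sketches. Let $g_j$ be a unit normal to its range.

The sampled space is the range of $\Lambda^{\beta/2}\Gamma$. If $\lambda_0>0$, it is the hyperplane with normal $\Lambda^{-\beta/2}g_j$. If $\lambda_0=0$, it is $e_0^\perp$. In both cases (9) follows.

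The $\xi_j$ are independent, and each is distributed as a ratio $\chi^2_d/\chi^2_1$ of independent variables. Hence $\Pr(\xi_j>u)\le Cu^{-1/2}$, and $\pi_d=\prod_{k\ge1}\Pr(\xi_1\le2^k)$ is positive.

By (8) and (9), $y_j\le(Ky_{j-1})^\beta\xi_j$, that is, $\eta_j\le\eta_{j-1}^\beta\xi_j$. As $\beta\ge3$, the last assertion follows by induction from $(2^{-k})^32^k\le2^{-k-1}$ for $k\ge1$. ∎

We can now determine the limit of the error. In [6], the iteration stops when the NMSE or its relative change is at most *tol*, or when *maxit* is reached; the initial NMSE is set to 1. Part (iii) concerns this rule.

**Theorem 1.** *Let $l\ge2$, $p\ge0$, $q\ge1$ and $K\ge2l$. Consider $\mathcal D(K,0)$, for which $N=K+d^2$.*

(i) *The optimal NMSE is $(d^2-(l-1)^2)/N$. GLRAM attains it in one iteration whenever $\|R_0^\top e_0\|^2>l/K$.*

(ii) *For every $R_0$, the NMSE of RGLRAM converges almost surely to $1-l^2/N$.*

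(iii) *For every $R_0$ and almost every sequence of sketches, the NMSE returned under the stopping rule has lower limit at least $1-l^2/N$ as $tol\to0$ and $maxit\to\infty$.*

*Proof.* (i) The value is given by (7). If $y_0>l/K$, then $e_0$ spans the dominant eigenspace in (8). Exact SVDs therefore give $y_1=1$ and then $y_2=1$, which is optimal by (6).

(ii) Let $\mathcal B_j$ be the intersection of $\mathcal C_j$ with the event $\xi_j\le\frac12K^{-\beta^2/(\beta-1)}$. Since $y_j\le K^\beta\xi_j$, on $\mathcal B_j$ we have $\eta_j\le1/2$, and so $y_n\to0$ by Lemma 2. All $\mathcal B_j$ have the same positive probability. The event that infinitely many of them occur thus has positive probability. It is a tail event of the independent sequence $(\xi_j)$, so its probability is 1. Now (6) gives $\mathcal E_t\to N-l^2$.

(iii) The NMSE is bounded away from zero. The stopping time therefore tends to the first $t$ at which the NMSE repeats its previous value, or to infinity if there is no such $t$. The second case is covered by (ii). For the first, (6) gives
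$$N-\mathcal E_t=l(l-y_{2t-1})+y_{2t}\big(Ky_{2t-1}-(l-y_{2t-1})\big).$$
If the coefficient of $y_{2t}$ is nonpositive, then $\mathcal E_t\ge N-l^2$. If it is positive, then $\Lambda=\lambda I+(\lambda_0-\lambda)e_0e_0^\top$ with $\lambda_0>\lambda$ at step $2t$. The dominant Ritz vector is then parallel to $\Pi_{2t}e_0$, so equality holds in (9). Given the earlier sketches, $y_{2t}$ and $\mathcal E_t$ then have no atoms, and a repetition has probability zero. Thus, almost surely, a repetition occurs only when $\mathcal E_t\ge N-l^2$. ∎

**Example 1.** Take $l=2$ and the values $p=0$, $q=1$ used in most experiments of [6]. With $K=9996$, the data are $10^4$ matrices of size $3\times3$. The optimal NMSE is $0.0003$, and the NMSE of RGLRAM tends almost surely to $0.9996$.

*Remark* 1. Letting $K\to\infty$ in Theorem 1 shows that no bound on the NMSE that is uniform in the number of iterations can tend to zero with the optimal NMSE. This remains so for rank-one data matrices, so the singular value decay that motivates [6] does not help. There is no conflict with [6, Theorem 4], since the largest principal angles tend to $\pi/2$. The sufficient condition of [6, Theorem 5] must fail on almost every run whose first NMSE is below $1-l^2/N$.

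### 3.2 | A lower bound

The direction $e_0$ is lost faster when $W$ is large. The directions $e_1,\dots,e_{l-1}$ then occupy $l-1$ of the sampled dimensions, and only $p+1$ remain to detect $e_0$. Put
$$\alpha'=\begin{cases}(p+1)(q+1),&p\ge1,\\[2pt] q+1+\dfrac1{4q},&p=0.\end{cases}$$

**Theorem 2.** *Let $l\ge2$, $p\ge0$, $q\ge1$, $K\ge2l$ and $T\ge K^{\alpha'}$. For all sufficiently large $W$, RGLRAM on $\mathcal D(K,W)$ with the optimal initial guess $R_0=[e_0,\dots,e_{l-1}]$ satisfies*
$$\Pr(\mathcal E_T\ge K-1)\ge c_0 .$$
*Consequently, $\varrho(T)\ge c_0T^{1/\alpha'}$ for all $T\ge1$.*

*Proof.* Let $n=2T$, and let $\mathcal G$ be the event that $\delta_0,\dots,\delta_n$ and $\xi_1,\dots,\xi_n$ are all at most $\sqrt W$. By (5), (7) and Markov's inequality, $\Pr(\mathcal G)\to1$ as $W\to\infty$. On $\mathcal G$,
$$\sum_{i=1}^{l-1}(1-y_{j,i})\le\frac{\delta_j}{W}\le W^{-1/2}\qquad(0\le j\le n). \tag{10}$$
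Put $\omega=\frac14K^{-\alpha'/a}$. The exponent $\alpha'/a$ equals $\beta+1$ if $p\ge1$, and $\beta^2/(\beta-1)$ if $p=0$. Take $W$ so large that $2W^{-1/2}\le\omega$. On $\mathcal G$ we have $\lambda_i\ge W/2$ for $1\le i<l$, so (9) gives
$$y_j\le K^\beta(\xi_j'+\omega),\qquad\text{where }\xi_j'=\sum_{i=l}^d\frac{g_{j,i}^2}{g_{j,0}^2}.$$

Let $J$ be the first $j$ with $\xi_j'\le\omega$. Since
$$\Pr(\xi_j'\le\omega)\ge\Pr(\chi_1^2\ge1)\Pr(\chi^2_{p+1}\le\omega)\ge c_0K^{-\alpha'}$$
and $n\ge K^{\alpha'}$, we have $\Pr(J\le n)\ge c_0$. The events $\{J=j\}$ and $\mathcal C_j$ are independent. Hence, for large $W$, the event $\mathcal G\cap\{J\le n\}\cap\mathcal C_J$ has probability at least $c_0\pi_d/2$. On this event $y_J\le2\omega K^\beta$, and we claim that $y_n<1/K$.

If $p=0$, then $\eta_J\le1/2$, and the claim follows from Lemma 2.

If $p\ge1$, then $y_J<1/K$, and we show that this inequality persists. Suppose that $y_{j-1}<1/K$ with $j\le n$, so that $\lambda_0<\lambda$ in (8). The sampled space meets $e_0^\perp$ in dimension at least $d-1\ge l$, and $\Lambda\succeq\lambda I$ on $e_0^\perp$. By the Courant–Fischer theorem, the $l$ largest Ritz values are at least $\lambda$. Thus $u^\top\Lambda u\ge\lambda$ for every unit vector $u$ in the range of $P_j$.

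Choose such a $u$ orthogonal to $e_1,\dots,e_{l-1}$. Then $u^\top\Lambda u=\lambda-(\lambda-\lambda_0)(e_0^\top u)^2$, which forces $e_0^\top u=0$. It follows that $\sum_{i\ge l}y_{j,i}\ge1$. Since $\operatorname{tr}P_j=l$, (10) yields
$$y_j\le\sum_{i=1}^{l-1}(1-y_{j,i})\le W^{-1/2}<1/K .$$

This proves the claim, and the copies of $e_0e_0^\top$ give $\mathcal E_T\ge K(1-y_n)\ge K-1$. For the last assertion, take $K=\lfloor T^{1/\alpha'}\rfloor$ and use (7). If this integer is below $2l$, use $\varrho(T)\ge1$ instead. ∎

*Remark* 2. Oversampling has two effects here. It makes the loss of $e_0$ rarer. It also makes the loss more stable, because Step 3 of Algorithm 1 can then discard the remnant of $e_0$. Without oversampling, our trap needs a smaller overlap, which accounts for the term $1/(4q)$.

### 3.3 | An upper bound for arbitrary data

We return to arbitrary data and $l\ge1$, scaled so that $\mathcal E_*\le1$. By (2), Lemma 1 applies to each $G_j$, conditionally on the earlier sketches. It gives variables $\zeta_j\ge\max\{1,\mu_j\}$ that satisfy (3) and
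$$\Pr(\zeta_i\ge u,\ \zeta_j\ge v)\le\big(C_0^2/(uv)\big)^\gamma\qquad(i\ne j). \tag{11}$$

A residual of size $\theta$ has probability $O(\theta^{-\gamma})$ per call. Excluding all such residuals would only lead to the rate $T^{1/\gamma}$. We show that the iteration repairs most of them, and that lasting damage has the smaller probability $O(\theta^{-\alpha})$.

The first step is to find a spectral gap by the pigeonhole principle. Let $B=3000\,l$ and $\theta_0\ge l+1$, and put $\theta_k=((l+1)B)^k\theta_0$ for $0\le k\le2l$. The $2l+1$ open intervals $(\theta_k/(l+1),B\theta_k)$ are disjoint. One of them therefore contains none of the $l$ leading eigenvalues of $\sum_iA_iA_i^\top$ and none of the $l$ leading eigenvalues of $\sum_iA_i^\top A_i$. Let $\theta$ be the corresponding $\theta_k$, so that $\theta_0\le\theta\le C\theta_0$.

On either side, let $H$ be the spectral projector for the eigenvalues that are at least $B\theta$. By (2), the other eigenvalues sum to at most $l\theta/(l+1)+1\le\theta$. Hence
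$$\nu(H^\perp,I)^2\le\theta,\qquad\nu(x,I)^2\ge B\theta\|Hx\|^2\quad\text{for all vectors }x. \tag{12}$$

Call an index $j\ge0$ *bad* if $\|HP_j^\perp\|\ge1/2$, and *good* otherwise. By (12), a bad index has $\delta_j\ge B\theta/4$. Call $j\ge1$ *rare* if $\zeta_j>\theta$. The next lemma, in the spirit of the one-step estimates for HOOI in [4], shows that only a rare call can end a run of good indices.

**Lemma 3.** *If $j-1$ is good and $j$ is not rare, then $\delta_j\le6\theta$ and $j$ is good.*

*Proof.* Splitting $P_{j-1}^\perp=HP_{j-1}^\perp+H^\perp P_{j-1}^\perp$ gives
$$\nu(P_j^\perp,P_{j-1}^\perp)\le\tfrac12\sqrt{\delta_j}+\sqrt\theta .$$
By (1), $\delta_j\le\mu_j+\delta_j/2+2\theta$. Thus $\delta_j\le6\theta<B\theta/4$. ∎

Put $m=\lceil\log_2\theta\rceil$ and, for $j>m$,
$$\bar\zeta_j=\sum_{0<|i-j|\le m}2^{-|i-j|}\zeta_i\ \ge1 .$$
The following lemma is the main step. It says that an isolated rare call is repaired after $m$ further calls, unless it is exceptionally poor. The proof traces a missing direction backward from time $j+m$ to time $j$, and compares it at time $j+k$ with the subspace held at the reflected time $j-k$.

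**Lemma 4.** *Let $j>m$ be the only rare index in $[j-m,j+m]$. Suppose that $\delta_i\le6\theta$ for $j-m\le i<j$, and that $j+m$ is bad. Then*
$$530\,\zeta_j^\beta\,\bar\zeta_j\ge\theta^{\beta+1}. \tag{13}$$

*Proof.* For $k=m,\dots,1$, we construct unit vectors $x_k$ with
$$P_{j+k}x_k=0,\qquad\|Hx_k\|\ge\tfrac12,$$
such that the numbers $\epsilon_k=\|P_{j-k}^\perp x_k\|^2$ satisfy
$$\theta\epsilon_{k-1}\le\tfrac12\Delta_k,\qquad\text{where }\Delta_k=\theta\epsilon_k+\zeta_{j+k}+\zeta_{j-k+1}\quad(2\le k\le m). \tag{14}$$
The vector $x_m$ exists because $j+m$ is bad.

Given $x_k$ with $k\ge2$, let $b_1,\dots,b_N$ be the columns of $\mathcal A[x_k]$. By (12) and $P_{j+k}x_k=0$,
$$\sum_i\|b_i\|^2\ge\frac{B\theta}4,\qquad\sum_i\|H^\perp b_i\|^2\le\theta,\qquad\sum_i\|P_{j+k-1}b_i\|^2\le\mu_{j+k}\le\zeta_{j+k}.$$
Splitting $x_k=P_{j-k}x_k+P_{j-k}^\perp x_k$, we also obtain
$$\sum_i\|P_{j-k+1}^\perp b_i\|^2\le2\mu_{j-k+1}+2\epsilon_k\delta_{j-k}\le2\zeta_{j-k+1}+12\theta\epsilon_k .$$
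Therefore
$$\sum_i\left(\frac{\|P_{j+k-1}b_i\|^2+\|P_{j-k+1}^\perp b_i\|^2}{12\Delta_k}+\frac{\|H^\perp b_i\|^2}{\theta}\right)\le2\le\frac8{B\theta}\sum_i\|b_i\|^2 .$$
For some nonzero $b_i$, the summand on the left is thus at most $8\|b_i\|^2/(B\theta)$. Let $b=b_i/\|b_i\|$. Neither $j+k$ nor $j-k+1$ is rare, so $\Delta_k\le3\theta$, and
$$\|P_{j+k-1}b\|^2+\|P_{j-k+1}^\perp b\|^2\le\frac{\Delta_k}{30\theta}\le\frac1{10},\qquad\|H^\perp b\|^2\le\frac1{100}.$$
The vector $b'=P_{j+k-1}^\perp b$ then satisfies
$$0.9\le\|b'\|^2\le1,\qquad\|Hb'\|\ge\sqrt{0.99}-\sqrt{0.1}>\tfrac12,\qquad\|P_{j-k+1}^\perp b'\|^2\le\frac{\Delta_k}{15\theta}.$$
Hence $x_{k-1}=b'/\|b'\|$ has the required properties.

Iterating (14) and using $2^m\ge\theta$, we get
$$\theta\epsilon_1\le2^{1-m}\theta+\sum_{k=2}^m2^{1-k}(\zeta_{j+k}+\zeta_{j-k+1})\le2+2\bar\zeta_j\le4\bar\zeta_j .$$
Let $z=P_{j-1}x_1$. Then $\nu(I,x_1-z)^2\le\epsilon_1\delta_{j-1}\le6\theta\epsilon_1$, and $\nu(P_j,x_1)^2\le\mu_{j+1}$. It follows that
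$$\nu(I,z)\ge\tfrac12\sqrt{B\theta}-\sqrt{6\theta}\ge\tfrac14\sqrt{B\theta},\qquad\nu(P_j,z)^2\le2\zeta_{j+1}+12\theta\epsilon_1\le52\,\bar\zeta_j .$$

By (2), $l\,\sigma_1(\mathcal A[z])^2+1\ge B\theta/16$, so $\sigma_1(\mathcal A[z])^2\ge2\theta$. Moreover, $\mathcal A[z]=G_j(I_N\otimes w)$ with $w=U_{j-1}^\top x_1$. Let $v$ be $I_N\otimes w$ times a dominant right singular vector of $\mathcal A[z]$. Then
$$\|v\|\le1,\qquad\|G_jv\|^2\ge2\theta,\qquad\|P_jG_jv\|^2\le52\,\bar\zeta_j .$$
Since $\zeta_j>\theta$, Lemma 1(ii) gives (13). ∎

**Theorem 3.** *Let $l\ge1$, $p\ge0$ and $q\ge1$. For all data, every $R_0$ and every $T\ge1$,*
$$\mathbb E\,\mathcal E_T\le C\Big(\sum_{i=1}^N\|A_i-A_iR_0R_0^\top\|_F^2+T^{1/((p+1)(q+1))}\,\mathcal E_*\Big),$$
*where $C$ depends only on $l$ and $p$.*

*Proof.* By scaling, it suffices to prove $\mathbb E\,\mathcal E_T\le C(\delta_0+T^{1/\alpha})$ when $\mathcal E_*\le1$. Let $n=2T$ and $\theta_0\ge\max\{l+1,C_0,\delta_0\}$, and choose $\theta$ as above. The index 0 is good, since $\delta_0\le\theta$. Consider the following three events.

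(a) Some index in $[1,m]\cup[n-m-1,n]$ is rare.

(b) Two distinct rare indices in $[1,n]$ are at distance at most $2m$.

(c) Inequality (13) holds for some $j$ with $m<j\le n-m$.

Suppose that none of them occurs. We show, in increasing order of the rare indices $j\le n$, that $j+m$ is good. Let $j_0=0$ if $j$ is the first rare index, and $j_0=j'+m$ if $j'$ is the preceding one. Then $j_0$ is good, $j_0<j-m$, and no index strictly between $j_0$ and $j$ is rare. Lemma 3 gives $\delta_i\le6\theta$ for $j_0<i<j$. Since (b) and (c) fail, Lemma 4 shows that $j+m$ is good.

Since (a) fails, there is thus a good index at most $n-2$ after which no index up to $n$ is rare. Lemma 3 and (1) give $\mathcal E_T=\delta_{n-1}+\mu_n\le7\theta$.

It remains to estimate the three probabilities. We use $\gamma\ge3/2$ and $2\gamma-\alpha=\gamma-a\ge1$. By (3) and (11),
$$\Pr(\mathrm a)\le(2m+2)(C_0/\theta)^{3/2},\qquad\Pr(\mathrm b)\le2mn(C_0/\theta)^{2\gamma}\le n(C/\theta)^\alpha .$$
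For $i\ne j$ and $u>0$, a dyadic decomposition of $\zeta_i$ gives
$$\Pr(\zeta_j^\beta\zeta_i\ge u)\le\sum_{k\ge0}\Pr\big(\zeta_i\ge2^k,\ \zeta_j^\beta\ge2^{-k-1}u\big)\le C_0^{2\gamma}\sum_{k\ge0}2^{-k\gamma}\Big(\frac{2^{k+1}}u\Big)^a\le2^{a+1}C_0^{2\gamma}u^{-a}.$$
Since $\sum_{i\ne j}2^{-|i-j|/2}<5$, inequality (13) implies $\zeta_j^\beta\zeta_i\ge2^{|i-j|/2}\theta^{\beta+1}/2650$ for some $i\ne j$. Summing over $i$ and $j$, and using $(\beta+1)a=\alpha\ge\gamma$, we obtain
$$\Pr(\mathrm c)\le Cn\,C_0^{2\gamma}\theta^{-\alpha}\le n(C/\theta)^\alpha .$$

Finally, for $u\ge C(1+\delta_0)$, take $\theta_0=\frac u7((l+1)B)^{-2l}$. Then $u/C\le\theta\le u/7$, and hence
$$\Pr(\mathcal E_T>u)\le Cu^{-3/2}\log u+T(C/u)^\alpha .$$
Integrating over $u\ge C(1+\delta_0+T^{1/\alpha})$ and using $\alpha\ge2$ completes the proof. ∎

Since $\delta_0\le\mathcal E_*$ for an optimal $R_0$, Theorems 2 and 3 combine as follows.

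**Corollary 1.** *Let $l\ge2$ and $q\ge1$. With constants depending only on $l$ and $p$, for all $T\ge1$,*
$$c_0\,T^{1/((p+1)(q+1))}\le\varrho(T)\le C\,T^{1/((p+1)(q+1))}\qquad\text{if }p\ge1,$$
$$c_0\,T^{4q/(2q+1)^2}\le\varrho(T)\le C\,T^{1/(q+1)}\qquad\text{if }p=0 .$$
*In particular, for fixed $l\ge2$ and $p\ge0$, a choice $q=q(T)$ keeps $\varrho(T)$ bounded if and only if $\log T=O(q(T))$.*

## 4 | CONCLUDING REMARKS

We have determined how far the comparison between RGLRAM and GLRAM can be strengthened to a worst-case guarantee. For $l\ge2$ and fixed $p$ and $q$, no relative error bound for the last iterate holds uniformly in the number of iterations. For $p\ge1$, the best possible factor from an optimal start is of order $T^{1/((p+1)(q+1))}$.

The growth is slow, and our results are consistent with the experiments in [6], where the reported runs stop after a few iterations. The drift is also easy to prevent. The NMSE is already computed at each iteration, so one can return the best iterate. By (5), its expected error is at most $\delta_0+C\mathcal E_*$, however long the run. Theorem 1(iii) shows that tightening the tolerance cannot replace such a safeguard.

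Two questions remain open. For $p=0$, we have not determined the exponent; for $q=1$ it lies between $4/9$ and $1/2$. In addition, the constant in Theorem 3 is independent of $r$, $c$, $N$, $q$ and the data, but the pigeonhole argument introduces a factor $l^{O(l)}$. We do not know the correct dependence on $l$.
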